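# Voronoi Cells and the Slack in the Counting Bound for Rademacher Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Rademacher penalty of a class of classifiers measures how close a random sign vector comes to the class in the Hamming cube. Kääriäinen bounded it by adding up the volumes of balls around the classifiers, and traced part of the slack to the overlap of these balls. We ask whether the volume argument becomes tight when the balls are replaced by Voronoi cells, which do not overlap.

A set with centroid $a$ has volume at most $\exp(-\|a\|_2^2/2)$. We prove that this inequality can be reversed for the Voronoi cells of every class: with probability at least $1-\delta$, the cell containing a random sign vector has volume at least $\delta^2\exp(-1200\|a\|_2^2)$. The result extends a theorem of Keller and Klein on halfspaces from two cells to any number of cells, with no dependence on that number.

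It follows that, up to a universal factor, the counting bound loses for exactly two reasons: the cells have unequal volumes, and the sample points contribute unequally to the fit. It also follows that the information an empirical risk minimizer holds about random labels is at most a constant times the sum of the information it holds about the individual labels.

**Key Words and Phrases:** Rademacher Penalization, Empirical Risk Minimization, Level-One Inequality, Mutual Information

## 1 Introduction

Kääriäinen [9] explained the advantage of Rademacher penalties [1] over VC bounds through a picture in the Hamming cube. The restrictions of the classifiers to a sample of size $n$ form a code with $N$ words, and evaluating the penalty amounts to decoding a random word. A union bound over balls shows that the expected penalty is $O(\sqrt{\ln N/n})$. When the balls overlap heavily, this can be far from the truth.

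Decoding also supplies a family of sets with no overlap, namely the Voronoi cells. Let $a$ be the centroid of the cell containing the random word, and let $H$ be the entropy of that cell. The expected penalty equals $\mathbb E\|a\|_1/n$, and the counting bound splits into three steps:

$$\mathbb E\|a\|_1\ \le\ \sqrt{n\,\mathbb E\|a\|_2^2}\ \le\ \sqrt{2nH}\ \le\ \sqrt{2n\ln N}.\tag{1}$$

The first step is tight when the coordinates of the centroids have equal magnitudes, and the last when the cells have equal volumes. The middle step is the volume estimate itself. It accounts for the bias of each sign within a cell but ignores all dependence between the signs. A cell may be cut out by exponentially many correlated constraints, so one might expect this step to lose an arbitrarily large factor. How much can it lose?

We show that it loses at most a universal constant. For every class and every sample,

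$$\tfrac12\,\mathbb E\|a\|_2^2\ \le\ H\ \le\ 1200\,\mathbb E\|a\|_2^2 .$$

With Gaussian multipliers in place of signs, 1200 can be replaced by 2.

The left inequality is the level-one inequality, which goes back to Talagrand [18] and Chang [4]. Converses are known for halfspaces. Gotsman and Linial [7] covered the balanced case, and Matulef, O'Donnell, Rubinfeld and Servedio [15] treated halfspaces with small weights. Keller and Klein [11] proved the converse for all halfspaces. To our knowledge, no converse with a constant independent of the number of cells was known. Our theorem holds for every partition into unate sets with disjoint convex hulls, and that of Keller and Klein is its two-cell case. It cannot be obtained by reversing the inequality one cell at a time, since individual cells can violate the converse by any factor.

The end point of (1) is Massart's finite class lemma [14]. The bound in terms of $H$ is the information bound of Russo and Zou [17] and Xu and Raginsky [19]. Bu, Zou and Veeravalli [3] refined the latter using the information about one example at a time. For a general selection rule, the sum of these individual informations can be zero while $H$ is large. Our result shows that for empirical risk minimization (ERM) with the 0–1 loss, on random labels or on a random half of any data set, the two quantities have the same order.

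## 2 Background

Fix a class $F$ of $\{-1,+1\}$-valued classifiers and a sample $S=(x_1,\dots,x_n)$. We regard $F|S$ as a subset of $\{-1,+1\}^n$ and write $N(F,S)$ for its size. Let $\sigma$ be uniform on $\{-1,+1\}^n$. As in [9], the Rademacher penalty is

$$R_n(F)=\frac1n\max_{f\in F|S}\langle f,\sigma\rangle .$$

A nonempty set $C\subset\{-1,+1\}^n$ has *volume* $\mathrm{Vol}(C)=|C|/2^n$ and *centroid* $a(C)=\mathbb E[\sigma\mid\sigma\in C]$. Entropies are measured in nats, and $D(\cdot\|\cdot)$ denotes relative entropy.

**Definition 1** *Fix a linear order on $F|S$ and offsets $u:F|S\to\mathbb R$. For $z\in\mathbb R^n$, let $\hat f(z)$ be the first maximizer of $\langle f,z\rangle+u(f)$. The* Voronoi cell *of $f$ is*

$$C_f=K_f\cap\{-1,+1\}^n,\qquad\text{where } K_f=\{z\in\mathbb R^n\mid \hat f(z)=f\}.$$

When $u=0$, the classifier $\hat f(\sigma)$ is an ERM hypothesis for the labels $\sigma$. Nonzero offsets allow for regularization. We will use only two properties of the cells.

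**Definition 2** *A set $C\subset\{-1,+1\}^n$ is* increasing *if it is closed under changing a coordinate from $-1$ to $+1$. It is* unate *if it becomes increasing after some coordinates are reflected. A partition of the cube is* admissible *if its cells are unate and their convex hulls are pairwise disjoint.*

*For a partition, let $C(\sigma)$ be the cell containing $\sigma$, and put*

$$H=\mathbb E\ln\frac1{\mathrm{Vol}(C(\sigma))},\qquad A=\mathbb E\|a(C(\sigma))\|_2^2 .$$

**Lemma 1** *The nonempty Voronoi cells form an admissible partition. If $u=0$, then*

$$\mathbb E[R_n(F)\mid S]=\frac1n\,\mathbb E\|a(C(\sigma))\|_1 .$$

**Proof.** The sets $K_f$ are disjoint, and each is an intersection of open and closed halfspaces. Hence the convex hulls of the cells are disjoint. Moving $z_i$ in the direction $f_i$ does not decrease $\langle f-f',z\rangle$ for any $f'\in\{-1,+1\}^n$. Thus $C_f$ is unate and $f_i\,a_i(C_f)\ge0$ for all $i$. Consequently $\mathbb E[\langle f,\sigma\rangle\mid\sigma\in C_f]=\|a(C_f)\|_1$, and averaging over $f$ gives the identity. □

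We recall the entropy proof of the level-one inequality (cf. [8]), since we need an intermediate step. Let $\xi$ be uniform on $C$, and define its *drifts* by

$$b_i=b_i(\xi_1,\dots,\xi_{i-1})=\mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}].$$

The relative entropy of $\xi$ with respect to $\sigma$ is $\ln(1/\mathrm{Vol}(C))$, and $\mathbb Eb_i=a_i(C)$. The chain rule, Pinsker's inequality and Jensen's inequality therefore give the following.

**Theorem 1 (Level-one inequality)** *For every nonempty $C\subset\{-1,+1\}^n$,*

$$\ln\frac1{\mathrm{Vol}(C)}\ \ge\ \frac12\sum_{i=1}^n\mathbb Eb_i^2\ \ge\ \frac12\|a(C)\|_2^2 .$$

In particular $A\le 2H$ for every partition, which is the middle step of (1). Our other tool is Bonami's hypercontractive inequality [2], in the following form [16, Chapters 9 and 10].

**Theorem 2** *Let $(\tau_i,\tau_i')$, $i=1,\dots,n$, be independent pairs of uniform signs with $\mathbb E\tau_i\tau_i'=\rho\in[0,1]$. Then every $g:\{-1,+1\}^n\to\mathbb R$ satisfies*

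$$\mathbb E[g(\tau)g(\tau')]\le\big(\mathbb E|g(\tau)|^{1+\rho}\big)^{2/(1+\rho)} .$$

## 3 Deriving the Volume from the Centroid

In an admissible partition, an average of points of a cell identifies that cell. We will draw $m$ dependent points of a cell so that, if the centroid is short, their average is close in law to a distribution $Q$ that does not depend on the cell. The convex hull of the cell then has a $Q$-probability much larger than the volume of the cell. This cannot happen for most cells, because the hulls are disjoint.

The points are generated one coordinate at a time, as in Marton's coupling [13]. Hypercontractivity is applied to nonnegative functions with small mean, in the manner of Kahn, Kalai and Linial [10] and Talagrand [18].

Throughout, $m=1000$. For an integer $M\ge0$, let $\beta_M$ be the law of the number of successes in $M$ trials whose common success probability is drawn from the $\mathrm{Beta}(3,3)$ distribution. Explicitly,

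$$\beta_M(x)=\binom{x+2}2\binom{M-x+2}2\Big/\binom{M+5}5,\qquad x=0,\dots,M.$$

Let $Q$ be the law of $(1-2W_i/m)_{i\le n}$, where the $W_i$ are independent with law $\beta_m$. Since $\beta_m(x)=\beta_m(m-x)$, the law $Q$ is invariant under reflections of coordinates.

The first lemma says that cancelling some of the trials has a cost quadratic in the expected fraction cancelled.

**Lemma 2** *Let $J$ be a sum of $m$ independent indicator variables, let $\lambda=\mathbb EJ$, and let $\nu=\sum_j\mathbb P(J=j)\,\beta_{m-j}$. Then*

$$D(\nu\|\beta_m)\le125\,\lambda^2/m^2 .$$

**Proof.** Write $\mathbb E_m$ for expectation over $x\sim\beta_m$, and put $y=m-x$. For $1\le j\le m$ we have $\beta_{m-j}=c_j\,\omega_j\,\beta_m$, where

$$c_j=\prod_{l=1}^5\frac{m+l}{m+l-j},\qquad \omega_j(x)=\Big(1-\frac j{y+1}\Big)_+\Big(1-\frac j{y+2}\Big)_+ .$$

Thus $0\le\omega_j\le1$ and $c_j\,\mathbb E_m\omega_j=1$. For $j<m$ we also have $c_j\le(1-j/m)^{-5}$.

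Put $p=j/(y+1)$ and $q=j/(y+2)$. We claim that $1-\omega_j\le2\sqrt{pq}$. If $p>1$, then $q\ge1$ and the claim is clear. Otherwise $1-\omega_j=p+q-pq$, and the claim follows from

$$p+q-2\sqrt{pq}=pq\,\big(\sqrt{y+2}-\sqrt{y+1}\big)^2/j\le pq .$$

Moreover,

$$\mathbb E_m\frac1{(y+1)(y+2)}=\frac12\binom{m+3}3\Big/\binom{m+5}5=\frac{10}{(m+4)(m+5)} .$$

Together these give

$$\mathbb E_m(1-\omega_j)^2\le40\,j^2/m^2 .\tag{2}$$

Since $c_1=1.005$, it follows that

$$\chi^2(\beta_{m-1}\|\beta_m)=c_1^2\,\mathrm{Var}_m(\omega_1)\le41/m^2 .\tag{3}$$

Next consider $D_j=D(\beta_{m-j}\|\beta_m)=\ln c_j+c_j\,\mathbb E_m[\omega_j\ln\omega_j]$. Clearly $D_j\le\ln c_j$. The inequalities $\omega\ln\omega\le(1-\omega)^2-(1-\omega)$ and $\ln c_j\le c_j-1$, together with (2), also give $D_j\le40\,c_j\,j^2/m^2$. We deduce that

$$D_j\le84\,j(j-1)/m^2\qquad(2\le j\le m)\tag{4}$$

by checking four ranges. Put $s=j/m$.

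- If $2\le j\le5$, then $c_j\le1.03$ and $j^2\le2j(j-1)$.
- If $6\le j\le100$, then $c_j\le1.7$ and $j^2\le1.2\,j(j-1)$.
- If $100<j\le900$, then $\ln c_j\le5s/(1-s)\le56s^2$ and $j^2\le1.01\,j(j-1)$.
- If $j>900$, then $\ln c_j\le\ln\binom{1005}5\le30\le38s^2$ and $j^2\le1.01\,j(j-1)$.

Finally, split the mixture $\nu$ according to the events $\{J\le1\},\{J=2\},\dots,\{J=m\}$. If the first event has positive probability, its component is $(1-t)\beta_m+t\beta_{m-1}$, where $t=\mathbb E[J\mid J\le1]\le\lambda$. Relative entropy is at most $\chi^2$-divergence, so by (3) this component has relative entropy at most $41\lambda^2/m^2$. Convexity of relative entropy and (4) now yield

$$D(\nu\|\beta_m)\le\frac{41\lambda^2+84\,\mathbb E[J(J-1)]}{m^2}.$$

Independence of the indicators gives $\mathbb E[J(J-1)]\le\lambda^2$. □

The next lemma is the main step. It concerns a single unate set.

**Lemma 3** *Every nonempty unate set $C\subset\{-1,+1\}^n$ satisfies*

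$$Q(\mathrm{conv}\,C)\ \ge\ \sqrt{\mathrm{Vol}(C)}\ \exp\big(-600\,\|a(C)\|_2^2\big).$$

**Proof.** By reflection invariance we may assume that $C$ is increasing. Write $a=a(C)$ and $L=\ln(1/\mathrm{Vol}(C))$. Among the points of $C$ with a given prefix of length $i-1$, changing coordinate $i$ from $-1$ to $+1$ is an injection. Hence all drifts $b_i$ lie in $[0,1]$.

*Generating one point.* Let $\tau$ be uniform on the cube and let $U$ be uniform on $[0,1]^n$, independently. For $i=1,\dots,n$ in turn, call coordinate $i$ *forced* if $U_i<b_i(\xi_1,\dots,\xi_{i-1})$. Set $\xi_i=+1$ if it is forced and $\xi_i=\tau_i$ otherwise. The conditional mean of $\xi_i$ given the past is $b_i$, so $\xi$ is uniform on $C$.

*Generating $m$ points.* Draw independent variables $Z_1,\dots,Z_n$ from the $\mathrm{Beta}(3,3)$ distribution. Given these, draw independent signs $\tau_i^{(k)}$ for $i\le n$ and $k\le m$, with $\tau_i^{(k)}=-1$ having probability $Z_i$. Each vector $\tau^{(k)}$ is uniform on the cube. Any two of them satisfy the hypothesis of Theorem 2 with

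$$\rho=\mathbb E(1-2Z_1)^2=1/7 .$$

Run the procedure above on each $\tau^{(k)}$, using vectors $U^{(k)}$ that are independent of each other and of everything else. This produces points $\xi^{(k)}$, each uniform on $C$, with drifts $b_i^{(k)}$. Put $\bar b_i=\frac1m\sum_kb_i^{(k)}$.

*The law of the average.* Let $W_i$ be the number of indices $k$ with $\xi_i^{(k)}=-1$. The vector $(1-2W_i/m)_{i\le n}$ is the average of the $m$ points, so it lies in $\mathrm{conv}\,C$. Its law $P$ therefore satisfies $\ln(1/Q(\mathrm{conv}\,C))\le D(P\|Q)$.

Condition on all the randomness attached to the coordinates $1,\dots,i-1$. The number $J$ of points whose $i$th coordinate is forced is then a sum of independent indicators, with $\mathbb EJ=m\bar b_i$. Given also which points are forced, $W_i$ has law $\beta_{m-J}$. The chain rule, convexity of relative entropy and Lemma 2 thus give

$$\ln\frac1{Q(\mathrm{conv}\,C)}\ \le\ 125\sum_{i=1}^n\mathbb E\bar b_i^{\,2}\ \le\ 125\sum_{i=1}^n\Big(\frac{\mathbb Eb_i^2}m+\mathbb E\big[b_i^{(1)}b_i^{(2)}\big]\Big).\tag{5}$$

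*The cross terms.* Let $g_i(\tau)=\mathbb E[b_i\mid\tau]$, the average being over $U$. Since $U^{(1)}$ and $U^{(2)}$ are independent of each other and of the signs,

$$\mathbb E\big[b_i^{(1)}b_i^{(2)}\big]=\mathbb E\big[g_i(\tau^{(1)})\,g_i(\tau^{(2)})\big]\le\big(\mathbb Eb_i^{8/7}\big)^{7/4}\le(\mathbb Eb_i)^{3/2}\,(\mathbb Eb_i^2)^{1/4}.$$

The first inequality combines Theorem 2 with Jensen's inequality. The second is Hölder's inequality, and it uses $b_i\ge0$.

Recall that $\mathbb Eb_i=a_i$ and that $\sum_i\mathbb Eb_i^2\le2L$ by Theorem 1. Applying Hölder's inequality to the sum in (5), we obtain

$$\ln\frac1{Q(\mathrm{conv}\,C)}\le\frac L4+125\,\big(\|a\|_2^2\big)^{3/4}(2L)^{1/4}.$$

Since $2\cdot125^4\le800^3$, the last term is at most

$$\big(800\|a\|_2^2\big)^{3/4}L^{1/4}\le600\|a\|_2^2+L/4 .$$

The total is at most $L/2+600\|a\|_2^2$, as claimed. □

Summing over the cells gives our main result.

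**Theorem 3** *Every admissible partition of $\{-1,+1\}^n$, and in particular the Voronoi partition of every class on every sample, satisfies*

$$\sum_C\sqrt{\mathrm{Vol}(C)}\ \exp\big(-600\,\|a(C)\|_2^2\big)\le1 .\tag{6}$$

*Consequently*

$$A/2\ \le\ H\ \le\ 1200\,A ,$$

*and for every $\delta\in(0,1)$, with probability at least $1-\delta$ the cell $C=C(\sigma)$ satisfies*

$$\delta^2\exp\big(-1200\,\|a(C)\|_2^2\big)\ \le\ \mathrm{Vol}(C)\ \le\ \exp\big(-\|a(C)\|_2^2/2\big).$$

**Proof.** The convex hulls are disjoint, so their $Q$-probabilities sum to at most one. Lemma 3 then gives (6). Equivalently, $\mathbb Ee^X\le1$ for

$$X=\frac12\ln\frac1{\mathrm{Vol}(C(\sigma))}-600\,\|a(C(\sigma))\|_2^2 .$$

Jensen's inequality gives $\mathbb EX\le0$, and Markov's inequality gives $\mathbb P(X>\ln(1/\delta))\le\delta$. The remaining inequalities are Theorem 1. □

To compare this with earlier work, let $C$ be a halfspace with arbitrary real weights and volume $p\in(0,1/2]$. Together with its complement it forms an admissible partition. Let $w=\|\mathbb E[\sigma1_C(\sigma)]\|_2^2$ be its level-one Fourier weight. Then $A=w/p+w/(1-p)\le2w/p$ and $H\ge p\ln(1/p)$. Theorem 3 yields

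$$w\ge p^2\ln(1/p)/2400,$$

which is the level-one theorem of Keller and Klein [11].

We have not optimized the constant 1200. For Gaussian multipliers the averaging can be done by a conditional expectation, and the constant is small.

**Theorem 4** *Let $G$ be a standard Gaussian vector in $\mathbb R^n$ and let $\hat f$ be as in Definition 1. Let $H_G$ be the entropy of $\hat f(G)$, and let $A_G=\mathbb E\|\mathbb E[G\mid\hat f(G)]\|_2^2$. Then*

$$A_G/2\le H_G\le2A_G .$$

**Proof.** Let $\gamma$ be the law of $G$ and let $B$ be a standard Brownian motion in $\mathbb R^n$. We use two facts due to Föllmer [6]; see also [12, 5].

1. For every adapted drift $v$, the law of $B_1+\int_0^1v_t\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^1\|v_t\|_2^2\,dt$ with respect to $\gamma$.
2. Suppose that $\gamma(K)>0$, and put $\phi_t(z)=\mathbb P(z+\sqrt{1-t}\,G\in K)$. The equation $dX_t=dB_t+v_t\,dt$, with $X_0=0$ and $v_t=\nabla\ln\phi_t(X_t)$, has a solution with $X_1\sim\gamma(\cdot\mid K)$. It satisfies $\mathbb Ev_t=\mathbb EX_1$ for $t<1$, and $\frac12\mathbb E\int_0^1\|v_t\|_2^2\,dt=\ln(1/\gamma(K))$.

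The coefficient in the second fact is smooth for $t<1$. The solution is therefore pathwise unique, and $v$ is an adapted function of $B$.

Take for $K$ the closure of a set $K_f$ of positive measure. Let $w_k$ be the squared $L^2$ norm of the $k$th Wiener chaos component of $v_t$, integrated over $t$. Then

$$w_0=\|\mathbb E[G\mid G\in K]\|_2^2,\qquad\sum_kw_k=2\ln\frac1{\gamma(K)} .$$

By the monotonicity noted in the proof of Lemma 1, $f_i\,v_{t,i}\ge0$ for all $i$. Hence

$$\sum_k(-1)^kw_k=\mathbb E\int_0^1\langle v_t(B),v_t(-B)\rangle\,dt\ge0 .\tag{7}$$

For $0<\eta<1$, write $B=\eta B'+\sqrt{1-\eta^2}\,B''$ with independent Brownian motions $B'$ and $B''$. Since $K$ is closed and convex,

$$\mathbb E[X_1\mid B']=\eta B_1'+\int_0^1\mathbb E[v_t\mid B']\,dt\ \in\ K .$$

The integrand is adapted to $B'$, and the conditioning multiplies the norm of the $k$th chaos component by $\eta^k$. The first fact therefore gives

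$$2\ln\frac1{\gamma(K/\eta)}\le\sum_k\eta^{2k-2}w_k .$$

Let $\bar w_k$ be the average of $w_k$ over the cells, with weights $\gamma(K)$. The sets $K/\eta$ overlap only in null sets, so Gibbs' inequality yields

$$\sum_k\bar w_k=2H_G\le\sum_k\eta^{2k-2}\bar w_k .$$

It follows that $(1-\eta^2)\sum_{k\ge2}\bar w_k\le(\eta^{-2}-1)\bar w_0$. Dividing by $1-\eta^2$ and letting $\eta\to1$, we get $\sum_{k\ge2}\bar w_k\le\bar w_0=A_G$. By (7),

$$A_G\le 2H_G\le2\sum_{k\text{ even}}\bar w_k\le4A_G .\qquad\square$$

## 4 The Two Sources of Slack

We return to random signs and take $u=0$. Suppose that $N(F,S)\ge2$. Each $f\in F|S$ lies in its own cell, so $H>0$, and hence $A>0$. Define the *effective sample size*

$$n_{\mathrm{eff}}=\frac{\big(\mathbb E\|a(C(\sigma))\|_1\big)^2}{\mathbb E\|a(C(\sigma))\|_2^2}\le n .$$

It is unchanged if all centroids are multiplied by a common factor, so it measures only how evenly the fit is spread. Lemma 1 says that $\mathbb E[R_n(F)\mid S]=\sqrt{n_{\mathrm{eff}}A}/n$. Since $\sqrt{2400}<49$, Theorem 3 gives the following.

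**Corollary 1** *For every class and sample with $N(F,S)\ge2$, there is a number $\kappa\in[1/49,1]$ such that*

$$\mathbb E[R_n(F)\mid S]=\kappa\cdot\sqrt{\frac{2\ln N(F,S)}n}\cdot\sqrt{\frac H{\ln N(F,S)}}\cdot\sqrt{\frac{n_{\mathrm{eff}}}n}\ .$$

Up to the factor $\kappa$, the slack attributed in [9] to overlapping balls thus has two parts.

1. ERM may select some classifiers much more often than others. This is measured by $H/\ln N(F,S)$.
2. The selected classifier may agree with the random labels much more strongly at some points, or in some cells, than at others. This is measured by $n_{\mathrm{eff}}/n$.

The counting bound has the right order if and only if both ratios are bounded away from zero. Dependence between the signs within a cell is never a third source of unbounded loss.

Theorem 3 also describes how the ERM hypothesis stores information.

**Corollary 2** *Let $\hat f=\hat f(\sigma)$, with arbitrary offsets. Then*

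$$\sum_{i=1}^nI(\hat f;\sigma_i)\ \le\ I(\hat f;\sigma)=H\ \le\ 2400\sum_{i=1}^nI(\hat f;\sigma_i).\tag{8}$$

*Moreover, let $h_k$ be the conditional entropy of $\hat f$ given $(\sigma_i)_{i\in T}$, averaged over all sets $T$ of size $k$. Then*

$$\frac{n-k}n\,H\ \le\ h_k\ \le\ \Big(\frac{n-k+1}{n+1}\Big)^{1/2400}H .$$

**Proof.** The first inequality in (8) holds because the signs are independent. Pinsker's inequality gives $\sum_iI(\hat f;\sigma_i)\ge A/2$, so the second follows from Theorem 3.

An admissible partition induces an admissible partition on every subcube. We may therefore apply (8) after fixing the signs in $T$. Averaging gives

$$\frac{h_k}{2400}\le(n-k)(h_k-h_{k+1})\le h_k\qquad(0\le k<n).$$

Iterating these inequalities and using $\sum_{l=n-k+1}^n1/l\ge\ln\frac{n+1}{n-k+1}$ completes the proof. □

Thus revealing all but a sufficiently small fraction of the labels removes almost all the entropy of the ERM hypothesis, and the required fraction does not depend on the class.

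The corollary also applies to real labels. Fix any labeled sample $(x_i,y_i)_{i\le n}$ and train on the examples with $\sigma_i=+1$. Minimizing the number of training errors is the same as maximizing

$$\sum_i\sigma_iy_if(x_i)+\sum_iy_if(x_i).$$

This is Definition 1 for the vectors $(y_if(x_i))_{i\le n}$, with offsets. Hence the total information that ERM reveals about which examples were used is at most 2400 times the sum of what it reveals about the membership of each example.

## 5 Examples

We first show that each of the two sources of slack can occur alone.

*Thresholds.* Consider a one-split subclass of the interval classifiers studied in [9]. For $0\le t\le n$, let $f_t$ be positive on exactly the first $t$ points, and order the classifiers by $t$. ERM selects the first time at which a simple random walk attains its maximum, and the expected penalty is $\Theta(n^{-1/2})$. By the ballot estimates, time $t$ is selected with probability

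$$O\Big(1\big/\sqrt{(t+1)(n-t+1)}\Big)=O(n^{-1/2}).$$

Thus $H=\Theta(\ln n)=\Theta(\ln N(F,S))$, and Corollary 1 gives $n_{\mathrm{eff}}=\Theta(n/\ln n)$. The factor $\sqrt{\ln n}$ lost by the counting bound comes from the second source.

*Singletons and their complements.* Let $f_j$ be positive at $x_j$ only, and order the class as $f_1,\dots,f_n,-f_1,\dots,-f_n$. The selected classifier is determined by its sign and by the positions of the first $+1$ and the first $-1$ in $\sigma$. Hence $H\le5\ln2$. Also $nR_n(F)\ge|\sum_i\sigma_i|-2$, so Corollary 1 gives $n_{\mathrm{eff}}=\Theta(n)$. The counting bound again loses a factor of order $\sqrt{\ln n}$, this time through the first source.

The next examples mark the limits of Theorem 3.

*Unateness is needed.* Partition the cube by the value of $\sum_i\sigma_i$. The convex hulls are disjoint, but $A=1$ and $H=\frac12\ln n+O(1)$.

*Disjoint hulls are needed.* Divide the coordinates into $r2^s$ blocks of size $s$. Let $C$ be the set of points with no block consisting entirely of $+1$'s, the complement of a tribes set [16]. Then

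$$\mathrm{Vol}(C)=(1-2^{-s})^{r2^s},\qquad\|a(C)\|_2^2=\frac{r\,s\,2^s}{(2^s-1)^2}.$$

For fixed $r$ and $s\to\infty$, the volume tends to $e^{-r}$ and the norm of the centroid tends to zero. Both $C$ and its complement are unate, yet for this partition $A\to0$ while $H$ stays bounded away from zero.

*Exceptional cells exist.* The same set $C$ is a Voronoi cell. Take the constant classifier $-1$ with offset $0$. For each block, add the classifier that is positive exactly on that block, with offset $-(2s-1)$. The cell of the constant classifier is then $C$. So no inequality $\ln(1/\mathrm{Vol}(C))\le c\|a(C)\|_2^2$ with a universal $c$ holds for all cells, even though it holds on average.

Finally, the two constant classifiers give $H/A\to\frac\pi2\ln2\approx1.09$ as $n\to\infty$. The best constant in $H\le cA$ therefore lies between this value and 1200 for signs, and between this value and 2 for Gaussian multipliers. We do not know its exact value in either case, nor whether (8) holds with a universal constant for independent signs with arbitrary biases.
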